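# On the Gaussian Outage Formula for Multipath Rayleigh MIMO Channels at Arbitrary SNR and Array Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outage capacity of a multi-antenna link is commonly estimated by treating the mutual information as Gaussian, with a mean and a variance computed for large arrays at fixed signal-to-noise ratio (SNR). We show that, after one explicit correction, this estimate has bounded error without any limit being taken. The channel is a sum of $L$ independent zero-mean Gaussian paths, each with its own delay and its own positive semidefinite transmit and receive correlation matrices. The input is Gaussian, with a covariance that does not depend on frequency. For every $p\ge1$, the $p$-Wasserstein distance between the wideband mutual information and an explicit Gaussian law is at most a constant depending only on $L$ and $p$. The constant is the same for all antenna numbers, SNRs, correlations, delays and sets of subcarriers. The mean is the replica mean of Moustakas and Simon. The variance is theirs with each path weighted by $k_l/(1+k_l)$, where $k_l$ is the effective number of streams on that path. We also give a condition under which the uncorrected formula has vanishing error. For uncorrelated $n\times n$ arrays it holds for all SNRs of order $o(n^2)$.

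## I. Introduction

When a codeword sees a single realization of the fading, the rate that a link supports is a quantile of the mutual information [1], [2]. Moustakas and Simon [3] used the replica method to compute this distribution for MIMO channels with several differently correlated paths. They predicted a Gaussian law for large arrays and expressed its mean and variance through $2L$ saddle-point equations. In their simulations the prediction was already accurate with two or three antennas.

Several parts of this picture have since been proved. Dupuy and Loubaton [4] established the mean with error $O(1/n)$, and Zhuang et al. [5] treated the mean for general covariances. Central limit theorems are known for a single Kronecker path [6] and for variance profiles [7]. The limiting covariance of traces of Gaussian block matrices was found in [8]. These results hold at fixed SNR, for correlation matrices of bounded norm. At finite size, the wideband variance is known for spatially uncorrelated antennas [9].

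The restriction to fixed SNR cannot simply be dropped. For a square narrowband channel the variance in [3] diverges with the SNR, whereas the true variance stays of order $\log n$ [10]. In this regime the mutual information depends on the smallest singular values of the channel. Fluctuations of such log-determinants are well understood for matrices with i.i.d. entries [11], [12], and their leading order is known for doubly stochastic variance profiles [13]. To our knowledge, no approximation of the multipath distribution that is uniform in the SNR and the correlations has been proved.

For the Gaussian multipath model of [3], with positive semidefinite correlation matrices, we prove the following.

- The mutual information is within bounded Wasserstein distance of an explicit Gaussian law. The bound depends only on the number of paths and the order of the distance (Theorem 1). In particular, the whole outage curve is determined to within a constant number of nats in mean square.
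- For fixed $L$, a central limit theorem holds along every sequence of channels whose variance diverges (Corollary 1).
- The uncorrected law of [3] has vanishing error when $L$ is fixed and an explicit parameter $\delta$ tends to zero (Theorem 2).
- For uncorrelated square arrays with a fixed delay profile, the mutual information at high SNR is logarithmically correlated across frequency (Section V).

The error in Theorem 1 is bounded but need not vanish. When the variance is bounded, that theorem therefore fixes the location of the distribution but not its shape. Section V shows that a bounded error, growing with $L$, cannot be avoided for this mean.

The proof reveals the fading gradually while following the characteristics of the saddle-point equations, as in [14], [15]. The usual argument needs these equations to be stable, and they are not uniformly stable here. We use instead the fact that a nonnegative difference of two saddle-point values has a small gradient. A second gradient estimate, for subharmonic functions, takes the place of a bound on the smallest singular value.

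### A. Outline

Section II describes the channel and Section III states the results. They are proved in Section IV and applied to examples in Section V. Appendices A, B and C contain the properties of the saddle point, a bound on the mean, and the subharmonic estimate.

### B. Notation

*1) Matrices:* The adjoint is $\dagger$, and $1$ also denotes an identity matrix. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. Inequalities between Hermitian matrices refer to the semidefinite order.

*2) Averages:* The fading average is $\langle\cdot\rangle$, and $\|Z\|_p=\langle|Z|^p\rangle^{1/p}$. The Wasserstein distance $d_p$ is the least value of $\|Z-Z'\|_p$ over couplings of two laws. It equals the $L^p(0,1)$ distance between their quantile functions. The standard normal distribution function is $\Phi$.

*3) Constants:* The positive constants $C,c$ depend only on $L$, and $C_p$ only on $L$ and $p$. Logarithms are natural.

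## II. Multipath Channel Model

Let $W_1,\dots,W_L$ be independent $n_r\times n_t$ matrices with i.i.d. $\mathcal{CN}(0,1)$ entries. Let $R_l$ and $T_l$ be nonzero positive semidefinite matrices of sizes $n_r$ and $n_t$. For a vector of phases $\theta$, put

$$G(\theta)=\sum_{l=1}^L e^{i\theta_l}R_l^{1/2}W_lT_l^{1/2},\qquad I(\theta)=\log\det\big(1+G(\theta)G(\theta)^\dagger\big).\tag{1}$$

A path with delay $m_l$ has phase $\theta_l=\omega m_l$ at frequency $\omega$. The path SNR $\rho_l$ and the input covariance $Q$ are absorbed into $T_l$, so our $T_l$ is $(\rho_l/n_t)Q^{1/2}T_lQ^{1/2}$ in the notation of [3]. Nothing is assumed about the norms, ranks or eigenvectors of these matrices.

Let $\mu$ be a real measure on the phases with total variation at most one, and put

$$I_\mu=\int I(\theta)\,d\mu(\theta),\qquad m=\int d\mu .$$

If $\mu$ is uniform on the subcarriers in use, $I_\mu$ is the wideband mutual information per subcarrier. A point mass gives the narrowband channel. Signed measures describe the joint law at several frequencies.

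## III. Distribution of the Wideband Mutual Information

### A. The Gaussian Parameters

The saddle-point equations of [3] read

$$a_l=\operatorname{Tr}R_lP_0,\quad b_l=\operatorname{Tr}T_l\tilde P_0,\quad P_0=\Big(1+\sum_l b_lR_l\Big)^{-1},\quad \tilde P_0=\Big(1+\sum_l a_lT_l\Big)^{-1}.\tag{2}$$

They have a unique positive solution [4], [16]. Define

$$k_l=a_lb_l,\qquad \Gamma=-\log\det P_0-\log\det\tilde P_0-\sum_l k_l .\tag{3}$$

The number $k_l$ is the derivative of $\Gamma$ with respect to $\log\rho_l$, so it counts the streams carried by path $l$. By (2) it is less than $n=\min(n_r,n_t)$.

Introduce the $L\times L$ matrices

$$(M_r)_{ll'}=\operatorname{Tr}R_lP_0R_{l'}P_0,\qquad (M_t)_{ll'}=\operatorname{Tr}T_l\tilde P_0T_{l'}\tilde P_0 .$$

For $v\in[0,1]^L$, let $V=\operatorname{diag}(v_l)$ and $\Omega=\operatorname{diag}(e^{i\theta_l})$, and set

$$K_v(\theta)=-\log\det\big(1-M_r\Omega VM_tV\Omega^\dagger\big),\qquad \sigma_v^2=\iint K_v(\theta-\theta')\,d\mu(\theta)\,d\mu(\theta').\tag{4}$$

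The variance of [3] is $\sigma_1^2$, with all $v_l=1$. The corrected variance is $\sigma_w^2$, with

$$w_l=\frac{k_l}{1+k_l}.$$

These quantities are well defined. The matrices $M_r,M_t$ are positive semidefinite with nonnegative entries, and (2) gives $M_rb<a$ and $M_ta<b$ entrywise. Hence $M_rM_t$ has spectral radius below one. The product in (4) has nonnegative eigenvalues and is dominated entrywise by $(\max_l v_l)^2M_rM_t$. Expanding the logarithm writes $K_v$ as a sum of characters with nonnegative coefficients. It follows that $\sigma_v^2\ge0$ and

$$0\le K_w\le L\log(1+n),\qquad \sigma_w^2\le L\log(1+n).\tag{5}$$

### B. Main Results

**Theorem 1.** *For every channel (1), every $\mu$ and every $p\ge1$,*

$$d_p\big(I_\mu,\ \mathcal N(m\Gamma,\sigma_w^2)\big)\le C_p .$$

**Theorem 2.** *Let $\delta=\max\big(\|\sum_lR_l/a_l\|,\ \|\sum_lT_l/b_l\|\big)$. If $\delta\le1/2$, then for every $\mu$ and every $p\ge1$,*

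$$d_p\big(I_\mu,\ \mathcal N(m\Gamma,\sigma_1^2)\big)\le C_p\,\delta^{1/4}.$$

**Corollary 1.** *Let $\mu$ be a probability measure, and let $I_{out}(P_{out})$ be the $P_{out}$-quantile of $I_\mu$.*

*(a) We have $|\langle I_\mu\rangle-\Gamma|\le C$ and $|\sqrt{\operatorname{Var}I_\mu}-\sigma_w|\le C$.*

*(b) If $L$ is fixed and $\sigma_w\to\infty$, then $(I_\mu-\Gamma)/\sigma_w$ converges to $\mathcal N(0,1)$, together with all moments.*

*(c) For $0<P_{out}\le1/2$ and every $p\ge1$,*

$$\big|I_{out}(P_{out})-\Gamma-\sigma_w\Phi^{-1}(P_{out})\big|\le C_p\Big(\frac{1+\sigma_w}{P_{out}}\Big)^{1/p}.$$

*Proof.* Parts (a) and (b) are immediate from Theorem 1. For (c), suppose the left side equals $E\ge1$. Both quantile functions are nondecreasing, and $\Phi^{-1}$ has slope at most $C/P_{out}$ on $[P_{out}/2,3P_{out}/2]$. The two functions therefore differ by at least $E/2$ on an interval of length $cP_{out}/(1+\sigma_w)$. Now apply Theorem 1. ∎

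By (5), the error in (c) is bounded uniformly in $Q$. Maximizing $\Gamma+\sigma_w\Phi^{-1}(P_{out})$ over $Q$ thus gives the outage capacity for frequency-independent covariances, with error at most $C_p(\log(2+n)/P_{out})^{1/p}$.

## IV. Mathematical Framework

### A. The Saddle-Point Functional

For $X,Y>0$ and any matrix $A$ of matching size, put

$$\mathcal H(X,Y,A)=\begin{pmatrix}X&A\\-A^\dagger&Y\end{pmatrix},\qquad \mathcal H^{-1}=\begin{pmatrix}P&-F\\F^\dagger&\tilde P\end{pmatrix},\qquad \ell(X,Y,A)=\log\det\mathcal H .$$

Here $P=(X+AY^{-1}A^\dagger)^{-1}$, $\tilde P=(Y+A^\dagger X^{-1}A)^{-1}$ and $F=QAY^{-1}\big|_{Q=P}=PAY^{-1}$. In particular $I(\theta)=\ell(1,1,G(\theta))$.

We treat one or two frequencies at a time. Let

$$B_l(W)=E_l\otimes R_l^{1/2}WT_l^{1/2},$$

where $E_l=1$ for one frequency and $E_l=\operatorname{diag}(e^{i\theta_l},e^{i\theta_l'})$ for two. For path variances $s\in[0,\infty)^L$, set

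$$H_s=\sum_l\sqrt{s_l}\,B_l(W_l),\qquad \mathcal S_s(\tilde P)=\langle H_s\tilde PH_s^\dagger\rangle,\qquad \tilde{\mathcal S}_s(P)=\langle H_s^\dagger PH_s\rangle .$$

Explicitly, $\mathcal S_s(\tilde P)=\sum_ls_lE_l\beta_lE_l^\dagger\otimes R_l$ and $\tilde{\mathcal S}_s(P)=\sum_ls_lE_l^\dagger\alpha_lE_l\otimes T_l$, where

$$\alpha_l=\operatorname{Tr}R_lP,\qquad \beta_l=\operatorname{Tr}T_l\tilde P .$$

For two frequencies these traces are taken blockwise and are $2\times2$ matrices.

Fix $X_0,Y_0>0$, which we call the *floors*. The saddle-point equations for the channel $A+H_s$ are

$$X=X_0+\mathcal S_s(\tilde P),\qquad Y=Y_0+\tilde{\mathcal S}_s(P),\tag{6}$$

where $P,\tilde P$ are the blocks of $\mathcal H(X,Y,A)^{-1}$. They have a unique positive solution, which depends smoothly on the data (Appendix A). Define

$$u(A,s)=\ell(X,Y,A)-\operatorname{Tr}P\mathcal S_s(\tilde P).$$

At $s=0$ this equals $\ell(X_0,Y_0,A)$.

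Write $\partial_l=\partial/\partial s_l$. Let $\nabla_l=(\partial/\partial W_{ij})$ and $\Delta_l=\sum_{ij}\partial^2/\partial W_{ij}\partial\bar W_{ij}$ act through the substitution $A\mapsto A+B_l(W)$ at $W=0$. Let $h_l$ be the least number such that

$$\operatorname{Tr}PB_l(W)Y^{-1}B_l(W)^\dagger\le h_l|W|^2\quad\text{for all }W .$$

Since $P\le X^{-1}$,

$$X\ge y\,(1\otimes R_l)\ \text{ and }\ Y\ge z\,(1\otimes T_l)\quad\Longrightarrow\quad h_l\le\frac{2}{yz}.\tag{7}$$

**Lemma 1.**

*(a) The differential of $u$ is*

$$du=\operatorname{Tr}P\,dX_0+\operatorname{Tr}\tilde P\,dY_0+2\operatorname{Re}\operatorname{Tr}F^\dagger dA+\operatorname{Tr}P\,\mathcal S_{ds}(\tilde P).$$

*The function $u$ is increasing and concave in each floor, convex in $(\log s_l)_l$, and plurisubharmonic in $A$.*

*(b) If both floors change by at most a factor $2$ in the semidefinite order, so do $P$ and $\tilde P$.*

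*(c) For $\Pi>0$ put $Y_\Pi=Y_0+\tilde{\mathcal S}_s(\Pi)$. Then*

$$u\le\log\det Y_\Pi+\operatorname{Tr}\big[\Pi(X_0+AY_\Pi^{-1}A^\dagger)-1\big]-\log\det\Pi,$$

*with equality for $\Pi=P$. Consequently, for every $W$,*

$$u(A+B_l(W),s)\le u(A,s)+2\operatorname{Re}\operatorname{Tr}F^\dagger B_l(W)+h_l|W|^2.\tag{8}$$

*(d) We have $|\Delta_lu-\partial_lu|\le8Lh_l$.*

*(e) Let $u'$ have larger floors than $u$, and let $D=u'-u\ge0$. Then $|\nabla_lD|^2\le4(h_l+h_l')D$.*

The proof is in Appendix A.

### B. The Ergodic Average

Let $f(A,s)=\langle\ell(X_0,Y_0,A+H_s)\rangle$. This function solves the heat equations $\partial_lf=\Delta_lf$, which $u$ solves approximately by Lemma 1(d). In Appendix B we deduce the following from a maximum principle.

**Proposition 1.** *For one frequency, $|f(A,s)-u(A,s)|\le C_0$ for all floors, $A$ and $s$, where $C_0$ depends only on $L$.*

### C. Revealing the Fading

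For the rest of this section, fix floors $X_0,Y_0>0$. Define $a_l,b_l,k_l,\Gamma$ and $K_v$ by (2)–(4), with $X_0,Y_0$ in place of the identity matrices in (2). For $\varepsilon\in[0,\infty)^L$, consider the raised floors

$$X_\varepsilon=X_0+\sum_l\varepsilon_lb_lR_l,\qquad Y_\varepsilon=Y_0+\sum_l\varepsilon_la_lT_l .$$

We write $u(A,s;\varepsilon)$ and $\ell(A;\varepsilon)$ for the corresponding one-frequency functionals.

Lemma 1(c) with $\Pi=P_0$, followed by concavity of $\log\det$, gives the first of the bounds

$$u(0,v;\varepsilon)\le\Gamma+\sum_lk_l(2\varepsilon_l+v_l-1),\qquad u(0,v;0)\ge\Gamma+\sum_lk_l\log v_l .\tag{9}$$

The second follows from convexity in $\log v$. If $v_l+\varepsilon_l=1$ for all $l$, then $(P_0,\tilde P_0)$ solves (6) and the first bound is an equality. Concavity and monotonicity in the floors also give

$$\max\Big(\sum_l\varepsilon_lb_l\alpha_l,\ \sum_l\varepsilon_la_l\beta_l\Big)\le u(A,s;\varepsilon)-u(A,s;0),\tag{10}$$

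where $\alpha_l,\beta_l$ belong to the raised floors.

Given a level $x\ge1$, we use two choices of $(\varepsilon,v)$:

$$\text{(I)}\ \ \varepsilon_l=\frac{x}{k_l+x},\ \ v_l=\frac{k_l}{k_l+x};\qquad\qquad\text{(II)}\ \ \varepsilon_l=\frac{x}{k_l},\ \ \frac{k_l}{k_l+x}\le v_l\le1 .$$

In both cases (9) yields

$$\Gamma-Lx\le u(0,v;0)\le u(0,v;\varepsilon)\le\Gamma+2Lx .\tag{11}$$

We realize $H_v$ as the endpoint of a matrix Brownian motion $A_\tau$, $0\le\tau\le1$, started at $0$. The variances not yet revealed are $r_l=(1-\tau)v_l$. For any fixed floors, Itô's formula gives

$$du(A_\tau,r)=\sum_l(\Delta_lu-\partial_lu)\,|dr_l|+d\mathfrak m,\qquad d[\mathfrak m]=2\sum_l|\nabla_lu|^2\,|dr_l|,\tag{12}$$

where $\mathfrak m$ is a martingale with quadratic variation $[\mathfrak m]$. The same formula applies to differences of functionals. Call a functional *comparable* if its floors are within a factor $2$ of $1\otimes X_\varepsilon$ and $1\otimes Y_\varepsilon$.

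**Lemma 2.** *In cases (I) and (II), for one or two frequencies, there is a stopping time $\tau_*\le1$ with $\operatorname{Prob}(\tau_*<1)\le Ce^{-cx^2}$ and the following property. Up to time $\tau_*$, every comparable functional satisfies*

$$h_l\le\bar h_l(r_l):=\frac{C}{k_l(\varepsilon_l+r_l)^2},\qquad\text{and}\qquad\int_0^{v_l}\bar h_l(r)\,dr\le\frac Cx .\tag{13}$$

*Proof.* The integral equals $Cv_l/[k_l\varepsilon_l(\varepsilon_l+v_l)]$, which is at most $C/x$ in both cases.

Consider first one frequency. Call path $l$ *strong* if $k_l\ge12Lx$. Any other path has $r_l\le12L\varepsilon_l$, so (13) follows from (7) and the floors alone.

Let $l$ be strong, so that $\varepsilon_l\ge x/(2k_l)$. At time $0$, (10) and (11) give $\alpha_l\le6La_l$ and $\beta_l\le6Lb_l$. By (9) and (11), halving $v_l$ lowers $u(0,v;\varepsilon)$ by at least $k_l/2-3Lx\ge k_l/4$. Since $\partial_lu=\alpha_l\beta_l$, convexity in $\log v_l$ gives $\alpha_l\beta_l\ge k_l/4$. Hence at time $0$

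$$\alpha_l\ge\frac{a_l}{24L},\qquad\beta_l\ge\frac{b_l}{24L}.$$

Let $D_l$ be the increase of $u(A_\tau,r;\varepsilon)$ when $\varepsilon_lb_lR_l$ is added to the first floor. Define $\tilde D_l$ in the same way, adding $\varepsilon_la_lT_l$ to the second floor. By Lemma 1(a) and (b),

$$\tfrac12\varepsilon_lb_l\alpha_l\le D_l\le\varepsilon_lb_l\alpha_l,\qquad \tfrac12\varepsilon_la_l\beta_l\le\tilde D_l\le\varepsilon_la_l\beta_l .$$

Both are initially at least $cx$. Let $\tau_*$ be the first time that one of them, for some strong path, has moved by half its initial value. Put $\tau_*=1$ if this does not happen.

Up to $\tau_*$, every strong path has $\alpha_l\ge ca_l$ and $\beta_l\ge cb_l$. By Lemma 1(b) and (6), every comparable functional then has $X\ge c(\varepsilon_l+r_l)b_lR_l$ and $Y\ge c(\varepsilon_l+r_l)a_lT_l$. Now (7) gives (13).

By (12), (13) and Lemma 1(d) and (e), the stopped process $D_l$ has total drift at most $C/x$ and quadratic variation at most $CD_l(0)/x$. For $x$ above a constant, the exponential martingale inequality bounds its exit probability by $2e^{-cxD_l(0)}\le2e^{-cx^2}$. The same holds for $\tilde D_l$. Smaller $x$ are covered by enlarging $C$.

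For two frequencies and floors $1\otimes X_\varepsilon$, $1\otimes Y_\varepsilon$, the solution of (6) is the direct sum of the two one-frequency solutions. Take the earlier of their stopping times and apply Lemma 1(b) as before. ∎

### D. Lowering the Floors

Raising the floors hides the smallest singular values of the channel. The next lemma bounds their contribution.

**Lemma 3.** *In case (II), the variable $\Lambda_{x,v}=\ell(H_v;\varepsilon)-\ell(H_v;0)\ge0$ satisfies $\|\Lambda_{x,v}\|_p\le C_px^2$.*

*Proof.* Let $f$ have the original floors, and put

$$D=u(A_\tau,r;\varepsilon)-f(A_\tau,r)+C_0+1 .$$

By Proposition 1 and (11), $D\ge1$ at all times and $D\le Cx$ at time $0$. Its final value is $\Lambda_{x,v}+C_0+1$. The process $f(A_\tau,r)$ is a martingale, so up to $\tau_*$ the drift of $D$ is at most $8L\sum_l\bar h_l|dr_l|$.

To bound the gradient, fix $l$ and $W$ with $|W|=1$, and put $B=\sqrt{r_l}\,B_l(W)$. Consider

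$$\varphi(\zeta)=f(A_\tau+\zeta B,r)-2\operatorname{Re}\big(\zeta\operatorname{Tr}F^\dagger B\big),\qquad\zeta\in\mathbb C,$$

where $F$ belongs to $u(A_\tau,r;\varepsilon)$. The unrevealed fading has an independent $\mathcal{CN}(0,1)$ component along $B$. Hence $\varphi$ is a subharmonic function convolved with $\mathcal{CN}(0,1)$. Proposition 1 and (8) give

$$\varphi(\zeta)\le\varphi(0)+D+r_l\bar h_l|\zeta|^2 .$$

Since $1/k_l\le\varepsilon_l$, we have $r_l\bar h_l\le C\min(r_l/\varepsilon_l,\ \varepsilon_l/r_l)$. Put $\varrho_l^2=1+1/(r_l\bar h_l)$. Then $\varphi\le\varphi(0)+CD$ on the disc of radius $2\varrho_l$. Lemma 5 of Appendix C, applied for every $W$, yields

$$|\nabla_lD|^2\le\frac{CD^2}{r_l\log^2(2\varrho_l)} .$$

Moreover $\varrho_l^2\ge1+c\max(r_l/\varepsilon_l,\ \varepsilon_l/r_l)$, and therefore

$$\int_0^\infty\frac{dr_l}{r_l\log^2(2\varrho_l)}\le C .$$

Itô's formula for $D^p$ and Gronwall's inequality now give $\langle D_{\tau_*}^p\rangle\le C_px^p$. Together with Lemma 2, this shows that for every $p$

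$$\operatorname{Prob}(\Lambda_{x,v}>x^2)\le C_px^{-p}.$$

The same $v$ is allowed in case (II) at every level $x'\ge x$, and $\Lambda_{x,v}\le\Lambda_{x',v}$. Hence $\operatorname{Prob}(\Lambda_{x,v}>x'^2)\le C_px'^{-p}$ for all $x'\ge x$ and all $p$. Integrating this tail proves the lemma. ∎

### E. The Variance

We now lower the floors while revealing the fading. For $0\le t\le1$, let

$$v_l(t)=\frac{k_lt}{1+k_lt},\qquad\varepsilon_l(t)=1-v_l(t),\qquad\text{so that}\quad\dot v_l=k_l\varepsilon_l^2 .$$

For $t>0$ this is case (I) with $x=1/t$. Let $G_t(\theta)$ be the channel (1) with each $W_l$ replaced by a matrix Brownian motion at time $v_l(t)$. Define

$$U_t(\theta)=\ell\big(G_t(\theta);\varepsilon(t)\big)-\sum_lk_l\varepsilon_l(t).$$

Then $U_0=\Gamma$, and Itô's formula gives

$$dU_t(\theta)=\sum_l\xi_l\tilde\xi_l\,dt+d\mathfrak m_t(\theta),\qquad \xi_l=\varepsilon_lb_l(\alpha_l-a_l),\quad\tilde\xi_l=\varepsilon_la_l(\beta_l-b_l).\tag{14}$$

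Here $\alpha_l,\beta_l$ and $F_\theta$ are computed from $\mathcal H(X_\varepsilon,Y_\varepsilon,G_t(\theta))^{-1}$. The covariation of $\mathfrak m(\theta)$ and $\mathfrak m(\theta')$ has rate

$$q_t(\theta,\theta')=2\operatorname{Re}\sum_l\dot v_l\,e^{-i(\theta_l-\theta_l')}\operatorname{Tr}R_lF_\theta T_lF_{\theta'}^\dagger .\tag{15}$$

**Lemma 4.** *For $0<t\le1$ and all $\theta,\theta'$,*

$$\|\xi_l\|_p+\|\tilde\xi_l\|_p\le C_pt^{-1/3},\qquad\Big\|q_t(\theta,\theta')-\frac d{dt}K_{v(t)}(\theta-\theta')\Big\|_p\le C_pt^{-1/2}.$$

*Proof.* Fix $t=1/x$, a path $l$, and Hermitian $2\times2$ matrices $S_1,S_2$ of norm at most one. For real $|\lambda|,|\nu|\le1/2$, let $u^{\lambda\nu}$ be the two-frequency functional with floors

$$1\otimes X_\varepsilon+\lambda S_1\otimes\varepsilon_lb_lR_l,\qquad1\otimes Y_\varepsilon+\nu S_2\otimes\varepsilon_la_lT_l .$$

Reveal $H_v$ as in Section IV-C. Let $\bar\psi(\lambda,\nu)$ and $\psi(\lambda,\nu)$ be the initial and final values of $u^{\lambda\nu}$, and put $\chi=\psi-\bar\psi$.

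*1) Concentration.* Let $u^-$ have floors $1\otimes X_{\varepsilon/2}$ and $1\otimes Y_{\varepsilon/2}$, and put $D^{\lambda\nu}=u^{\lambda\nu}-u^-\ge0$. Both functionals are comparable, and $D^{\lambda\nu}$ is initially at most $Cx$ by (9). Let $Z$ be its largest deviation from its initial value up to $\tau_*$. Lemmas 1 and 2 and the Burkholder–Davis–Gundy inequality give

$$\|Z\|_p\le \frac Cx+C_p\Big(\frac{x+\|Z\|_p}{x}\Big)^{1/2}.$$

The variable $Z$ is bounded, because the floors of the two functionals differ by a bounded factor. Hence $\|Z\|_p\le C_p$. On the event $\{\tau_*=1\}$, therefore, $\chi(\lambda,\nu)-\chi(0,0)$ has $L^p$ norm at most $C_p$. On the same event the final value of $D^{00}$ has norm at most $C_px$.

*2) Derivatives.* The function $\psi$ is the log-determinant of a matrix $\mathcal H$ that is affine in $(\lambda,\nu)$. Put

$$\mathcal P=\operatorname{diag}(1\otimes\varepsilon_lb_lR_l,\ 1\otimes\varepsilon_la_lT_l),\qquad\mathcal A=\mathcal P^{1/2}\mathcal H^{-1}\mathcal P^{1/2}.$$

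Writing $\operatorname{Re}$ for the Hermitian part, we have $\mathcal P\le2\operatorname{Re}\mathcal H$ and $\mathcal H^{-1}(\operatorname{Re}\mathcal H)(\mathcal H^{-1})^\dagger=\operatorname{Re}\mathcal H^{-1}$. Hence

$$\|\mathcal A\|\le2,\qquad|\mathcal A|^2\le2\operatorname{Tr}\big(\mathcal P\operatorname{Re}\mathcal H^{-1}\big)\le CD^{00}.$$

The last step uses Lemma 1(b) and concavity, as in (10). It follows that all derivatives of $\psi$ of orders one to four are at most $CD^{00}$. Applying this bound inside the limit (17) of Appendix A shows that the same derivatives of $\bar\psi$ are at most $Cx$.

Now use central differences with step $\eta\le1/2$. In $L^p$ on $\{\tau_*=1\}$, the first derivatives of $\chi$ at the origin are at most $C_p(\eta^{-1}+x\eta^2)$. Its mixed second derivative is at most $C_p(\eta^{-2}+x\eta^2)$. Choose $\eta=x^{-1/3}/2$ and $\eta=x^{-1/4}/2$, respectively.

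The event $\{\tau_*<1\}$ contributes at most $C_p$. Indeed, it has probability at most $Ce^{-cx^2}$, and the final $D^{00}$ is at most a sum of two copies of $\Lambda_{x,v}$, to which Lemma 3 applies. Thus

$$\|\partial_\lambda\chi(0)\|_p+\|\partial_\nu\chi(0)\|_p\le C_px^{1/3},\qquad\|\partial_\lambda\partial_\nu\chi(0)\|_p\le C_px^{1/2}.\tag{16}$$

*3) Identification.* For $\theta=\theta'$ and $S_1=S_2=1$, the first derivatives in (16) are $2\xi_l$ and $2\tilde\xi_l$. This proves the first claim.

Next take $S_1=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $S_2=E_l^\dagger S_1E_l$. Then $\partial_\lambda\partial_\nu\psi(0)$ is the $l$th term of (15). To compute $\partial_\lambda\partial_\nu\bar\psi(0)$, let $\alpha',\beta'\in\mathbb C^L$ collect the $\lambda$-derivatives of the $(1,2)$ entries of the matrices $\alpha_j,\beta_j$. With $\Omega$ evaluated at $\theta-\theta'$, differentiating (6) at $A=0$ gives

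$$\alpha'=-M_r(\varepsilon_lb_le_l+V\Omega\beta'),\qquad\beta'=-M_tV\Omega^\dagger\alpha',$$

where $e_l$ is the $l$th unit vector. By Lemma 1(a), $\partial_\lambda\partial_\nu\bar\psi(0)=2\operatorname{Re}(\varepsilon_la_l\Omega_{ll}\beta_l')$. Put $J=V\Omega^\dagger M_r\Omega V$, solve for $\beta'$ and sum over $l$. The result is

$$2\operatorname{Re}\operatorname{Tr}\big[(1-M_tJ)^{-1}M_tV\Omega^\dagger M_r\Omega\dot V\big]=\operatorname{Tr}\big[(1-M_tJ)^{-1}M_t\dot J\big]=\frac d{dt}K_{v(t)}(\theta-\theta').$$

The first equality holds because $(1-M_tJ)^{-1}M_t$ is Hermitian. With (16), this proves the second claim. ∎

**Proposition 2.** *For $0<t\le1$,*

$$d_p\Big(\int U_t\,d\mu,\ \mathcal N\big(m\Gamma,\sigma_{v(t)}^2\big)\Big)\le C_pt^{1/4}.$$

*Proof.* Integrate (14) against $\mu$. By Lemma 4 and the Minkowski and Hölder inequalities, the accumulated drift has $L^p$ norm at most $C_pt^{1/3}$. In the same way, the martingale $\mathfrak m=\int\mathfrak m(\theta)\,d\mu$ satisfies

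$$\big\|[\mathfrak m]_t-\sigma^2_{v(t)}\big\|_p\le C_pt^{1/2}.$$

By the Dambis–Dubins–Schwarz theorem, $\mathfrak m_t=\mathcal B([\mathfrak m]_t)$ for a Brownian motion $\mathcal B$ in whose filtration $[\mathfrak m]_t$ is a stopping time. The Burkholder–Davis–Gundy inequality then gives $\|\mathfrak m_t-\mathcal B(\sigma^2_{v(t)})\|_p\le C_pt^{1/4}$. ∎

### F. Proofs of the Theorems

*Proof of Theorem 1.* Take identity floors. Since $v(1)=w$, Proposition 2 and Minkowski's inequality reduce the theorem to the bound

$$\|I(\theta)-U_1(\theta)\|_p\le C_p ,$$

where $G(\theta)$ is obtained by continuing the Brownian motions to time one. By circular symmetry we may take $\theta=0$.

Let $\varepsilon_l^*=1/k_l$. Then $0\le1-w_l\le\varepsilon_l^*$, so

$$|I-\ell(H_1;\varepsilon^*)|=\Lambda_{1,1},\qquad|U_1-\ell(H_w;\varepsilon^*)|\le\Lambda_{1,w}+L .$$

It remains to compare $\ell(H_1;\varepsilon^*)$ with $\ell(H_w;\varepsilon^*)$. Apply Itô's formula to $\ell(H_v;\varepsilon^*)$ along the segment $v=w+\tau(1-w)$. By (10), the drift satisfies

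$$0\le\sum_l(1-w_l)\alpha_l\beta_l\le\sum_l\frac{\alpha_l}{a_l}\frac{\beta_l}{b_l}\le\Lambda_{1,v}^2 .$$

Also $T_l\le b_lY_{\varepsilon^*}$ and $FY_{\varepsilon^*}F^\dagger\le P$. The rate of quadratic variation is therefore

$$2\sum_l(1-w_l)\operatorname{Tr}R_lFT_lF^\dagger\le2\sum_l\frac{\alpha_l}{a_l}\le2\Lambda_{1,v}.$$

Lemma 3 with $x=1$ bounds all moments of these quantities. ∎

*Proof of Theorem 2.* We exhibit the given channel as the state, at time $t=2\delta\le1$, of an auxiliary channel. Choose $d_l>0$ with $d_l(1+d_l)k_lt=1$, and define

$$R_l'=R_l,\qquad T_l'=(1+d_l)T_l,\qquad X_0'=1-\sum_ld_lb_lR_l,\qquad Y_0'=1-\sum_ld_la_lT_l .$$

Since $d_l\le1/(k_lt)$, both floors are at least $1-\delta/t=1/2$. The auxiliary saddle point has the same $P_0$ and $\tilde P_0$. Hence $a_l'=a_l$ and $b_l'=(1+d_l)b_l$.

At time $t$ we get $v_l=1/(1+d_l)$. The revealed auxiliary channel then has the law of (1), jointly in $\theta$, and its raised floors are identity matrices. Moreover $\Gamma'=\Gamma-\sum_ld_lk_l$, so $U_t'-\Gamma'=I-\Gamma$. Finally $VM_t'V=M_t$, so the auxiliary variance at time $t$ is $\sigma_1^2$. Proposition 2 now gives the result. ∎

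## V. Analysis of Results

### A. Large Arrays at Fixed SNR

Suppose that $n_r$ and $n_t$ are proportional. Suppose also that $\|R_l\|$ and $n\|T_l\|$ are bounded above, and that $n^{-1}\operatorname{Tr}R_l$ and $\operatorname{Tr}T_l$ are bounded below. Then $P_0$ and $\tilde P_0$ are bounded below, and $\delta=O(1/n)$. For fixed $L$, Theorem 2 proves the Gaussian law of [3] in this regime, uniformly over delays and subcarriers.

### B. Uncorrelated Square Arrays

Let $R_l=1$ and $T_l=\rho_l/n$, both of size $n$, with total SNR $\rho=\sum_l\rho_l\ge1$. Then $P_0=\tilde P_0=g$, where $\rho g^2+g=1$, and $k_l=n\rho_lg^2$. Thus $\delta=L/(ng)$ is of order $\sqrt\rho/n$, and the uncorrected law has vanishing error for all $\rho=o(n^2)$.

For arbitrary $\rho$, the corrected covariance at frequency separation $\omega$ is

$$K_w=-\log\big(1-|c(\omega)|^2\big),\qquad c(\omega)=\frac1n\sum_lk_lw_le^{i\omega m_l},\qquad1-c(0)=g+\frac1n\sum_lw_l .$$

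Fix the profile $\rho_l/\rho$, and fix integer delays whose differences have greatest common divisor one. Put $N=\min(n,\sqrt\rho)$. For $|\omega|\le\pi$,

$$K_w=-\log\big(\omega^2+1/N\big)+O(1),$$

where the error depends only on the profile and the delays.

Let $N\to\infty$, and take finitely many frequencies at mutual distances $N^{-\gamma_{ij}/2+o(1)}$. Theorem 1 with signed $\mu$ shows that the variables $(I-\Gamma)/\sqrt{\log N}$ at these frequencies become jointly Gaussian, with unit variances and covariances $\min(\gamma_{ij},1)$. The mutual information thus starts to decorrelate at separations of order $N^{-1/2}$, far below the coherence bandwidth of the channel entries.

With $M$ subcarriers equally spaced over the band, $\sigma_w^2=M^{-1}\log N+O(1)$. By Corollary 1(a), the variance stays bounded exactly when $M$ is at least of order $\log N$.

### C. Limits of the Approximation

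*1) The variance must be corrected.* In the narrowband case of the previous example, $\sigma_1\to\infty$ as $\rho\to\infty$ with $n$ fixed. The true variance stays bounded by (5) and Corollary 1(a).

*2) The error need not vanish.* In the same limit, the law of the complex Wishart determinant [10] gives

$$\langle I\rangle-\Gamma\ \longrightarrow\ 1+n\big(\psi_0(n)-\log n\big),$$

where $\psi_0$ is the digamma function. This is about $0.42$ for $n=1$ and tends to $1/2$ as $n\to\infty$. Placing $L$ such paths in orthogonal subspaces multiplies it by $L$. The constant in Theorem 1 must therefore grow at least linearly in $L$. We have not determined its exact growth.

*3) Positivity of the correlation matrices is needed.* It is observed in [3] that any covariance is a sum of Kronecker products, if the factors need not be positive semidefinite. Theorem 1 does not extend to that class. A $3\times3$ antisymmetric matrix with independent $\mathcal{CN}(0,\rho)$ entries above the diagonal has rank two, so $\langle I\rangle=2\log\rho+O(1)$. Its saddle-point value is $3\log\rho+O(1)$.

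## VI. Conclusion

For a fixed number of Gaussian paths with positive semidefinite correlations, the saddle point of [3] determines the distribution of the mutual information up to a bounded error, at every SNR and array size. The only change needed is the weight $k_l/(1+k_l)$ on each path in the variance. Two questions remain open: the best dependence of the error on $L$, and whether the slowly growing factor $(1+\sigma_w)^{1/p}$ can be removed from Corollary 1(c).

## Appendix A: Proof of Lemma 1

We use two known facts. Put $\mathcal H_0=\mathcal H(X_0,Y_0,A)$ and $\eta(\mathcal M)=\operatorname{diag}(\mathcal S_s(\mathcal M_{22}),\tilde{\mathcal S}_s(\mathcal M_{11}))$.

First, the equation $\mathcal M^{-1}=\mathcal H_0+\eta(\mathcal M)$ has a unique solution with positive Hermitian part [16]. It is the fixed point of a strict holomorphic contraction. The implicit function theorem therefore makes it smooth in the data.

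Second, write $H_s=\sum_ig_iB_i$ with i.i.d. $\mathcal{CN}(0,1)$ variables $g_i$. Let $Z_i$ be independent $N\times N$ matrices with i.i.d. $\mathcal{CN}(0,1/N)$ entries, and put

$$\mathcal H_N=\mathcal H\Big(X_0\otimes1,\ Y_0\otimes1,\ A\otimes1+\sum_iB_i\otimes Z_i\Big).$$

Then the averaged normalized partial trace of $\mathcal H_N^{-1}$ converges to $\mathcal M$ as $N\to\infty$ [17]. In particular $\mathcal M$ has the block form required in (6).

*(a)* The formula for $du$ follows by differentiating $u=-\log\det\mathcal M-\frac12\operatorname{Tr}\mathcal M\eta(\mathcal M)$, since the terms containing $d\mathcal M$ cancel. Next,

$$u=\lim_{N\to\infty}N^{-1}\langle\log\det\mathcal H_N\rangle .\tag{17}$$

To see this, add a scalar $z\ge0$ to both floors. The $z$-derivatives converge boundedly. As $z\to\infty$, both sides equal $\log\det(\mathcal H_0+z)+O(z^{-2})$, uniformly in $N$.

The function $\ell$ is increasing and concave in $X$ and in $Y$ separately. Its Levi form in $A$ is $\operatorname{Tr}PB\tilde PB^\dagger\ge0$. These properties pass to $u$ through (17). If path $l$ is multiplied by $e^{z_l}$, the average in (17) is plurisubharmonic in $(z_l)$ and depends only on the real parts. It is therefore convex in them, which gives convexity in $\log s$.

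*(b)* For $s=0$ this is clear from the formulas for $P$ and $\tilde P$. Apply that case to $\mathcal H_N$ and pass to the limit.

*(c)* The argument is an adaptive interpolation in the sense of [18]. A related variational formula for Fuglede–Kadison determinants appears in [19].

For $0\le\tau\le1$, consider $u$ with variances $(1-\tau)s$ and floors $X(\tau)$ and $Y_0+\tau\tilde{\mathcal S}_s(\Pi)$. Let $X(\tau)$ solve $\dot X=\mathcal S_s(\tilde P)$ with $X(0)=X_0$. The solution exists on $[0,1]$ because $0<\tilde P\le Y_0^{-1}$. By (a), the derivative of $u$ along this curve is $\operatorname{Tr}\Pi\dot X$. Hence

$$u(A,s)=\log\det Y_\Pi+\log\det\big(X(1)+AY_\Pi^{-1}A^\dagger\big)-\operatorname{Tr}\Pi\big(X(1)-X_0\big).$$

The inequality now follows from $\log\det Z\le\operatorname{Tr}(\Pi Z-1)-\log\det\Pi$. Equality for $\Pi=P$ follows by substitution. Keeping $\Pi=P$ fixed while changing $A$ gives (8).

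*(d)* Consider two Hermitian forms in $W$: the Levi form of $u(A+B_l(W),s)$, and $\operatorname{Tr}PB_l(W)\tilde PB_l(W)^\dagger$. Their traces are $\Delta_lu$ and $\partial_lu$. Both lie between $0$ and $h_l|W|^2$, the first by (a) and (8), and the second because $\tilde P\le Y^{-1}$.

The Levi form is obtained by differentiating $\operatorname{Tr}F^\dagger B_l(W)$. Holding $X$ and $Y$ fixed in this derivative gives the second form. By (6), the pair $(X,Y)$ varies in a real affine space of dimension at most $8L$. The two forms therefore differ by a form of rank at most $8L$ and norm at most $h_l$.

*(e)* Fix $B=B_l(W)$, and let $\gamma$ be the holomorphic derivative of $D$ along $B$. Let $z(\phi)\ge0$ be the slack in (8) for $u$ at the point $A+e^{i\phi}B$. By plurisubharmonicity, the mean of $z$ over $\phi$ is at most $h_l|W|^2$. Applying (8) to $u'$, and using $u'\ge u$, gives

$$0\le D+2\operatorname{Re}(e^{i\phi}\gamma)+(h_l'-h_l)|W|^2+z(\phi).$$

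Average this with the weight $1-\cos(\phi+\arg\gamma)$, which lies in $[0,2]$. The result is $|\gamma|\le D+(h_l+h_l')|W|^2$. Optimizing the direction and length of $W$ proves (e). ∎

## Appendix B: Proof of Proposition 1

### A. A Bound with a Loss of 3 dB

We first show that

$$f(A,s)\ge u(A,s/2)-C .\tag{18}$$

Paths with $s_l=0$ may be discarded. Let $p_{\kappa\kappa'}$ be the coefficient of $y^\kappa z^{\kappa'}$ in

$$p(y,z)=\det\mathcal H\Big(X_0+\sum_ly_lR_l,\ Y_0+\sum_lz_lT_l,\ A\Big).$$

We will prove, for every multi-index $\kappa$, that

$$e^{f(A,s)}\ge p_{\kappa\kappa}\prod_l(\kappa_ls_l/e)^{\kappa_l},\tag{19}$$

and also that

$$\sum_\kappa\kappa!\,s^\kappa p_{\kappa\kappa}\ge e^{u(A,s)}.\tag{20}$$

Since $\sum_jj!\,(e/2j)^j<\infty$, inserting (19) into (20) at $s/2$ gives (18).

Both inequalities use the expansion

$$\det\mathcal H(UU^\dagger,VV^\dagger,A)=\sum_{S,S'}\left|\det\begin{pmatrix}A&U_S\\V_{S'}^\dagger&0\end{pmatrix}\right|^2.\tag{21}$$

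The sum runs over sets of columns that make the bordered matrix square. By the Cauchy–Binet formula, the right side depends on $U,V$ only through $UU^\dagger,VV^\dagger$. Unitary changes of basis reduce (21) to diagonal $U,V$, where it is the expansion in principal minors. In particular, $p$ has nonnegative coefficients.

*Proof of (19).* The idea that Gaussian noise regularizes a determinant goes back to Śniady [20]. Let $\hat A$ be one square bordered matrix. Pad $R_l,T_l$ with zeros, and put

$$g(\hat A;y,z)=\det\mathcal H(yR_l,zT_l,\hat A)=\sum_jg_j(\hat A)(yz)^j .$$

Only the product $yz$ occurs, by (21), and $g_0=|\det\hat A|^2$.

Suppose that $g$ is not identically zero. For $y,z>0$, any null vector of this $\mathcal H$ is annihilated by $\operatorname{diag}(R_l,T_l)$. Thus $\mathcal H$ stays invertible when $B_l(W)$ is added to $\hat A$. Direct differentiation gives $\Delta_l\log g=\partial_y\log g\cdot\partial_z\log g$.

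Reveal path $l$ at constant speed during $0\le\tau\le1$, with $y=z=(1-\tau)y_0$. Write $\gamma=\partial_y\log g=\partial_z\log g$. The drift of $\log g$ is

$$s_l\gamma^2-2y_0\gamma\ \ge\ -y_0^2/s_l .$$

Its gradient is bounded while $\tau$ stays away from $1$. Let $\tau\to1$, using the reverse Fatou lemma, and choose $y_0^2=js_l$, or $y_0\to0$ if $j=0$. This gives

$$\exp\big\langle\log g_0\big(\hat A+\sqrt{s_l}B_l(W_l)\big)\big\rangle\ge(js_l/e)^jg_j(\hat A).$$

The geometric mean $\exp\langle\log(\cdot)\rangle$ is superadditive, so the inequality extends to sums of squared bordered determinants. By (21), $p(0,0)$ is such a sum, and so is each $g_j$. Applying the inequality to the paths in turn, with $j=\kappa_l$, proves (19).

*Proof of (20).* A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Write $\operatorname{cap}_\gamma(p)=\inf_{y>0}p(y)/y^\gamma$. Anari and Oveis Gharan [21, Thm. 1.1] proved the following extension of Gurvits's permanent inequality. If $p,q$ are multi-affine and stable, with nonnegative coefficients $p_S,q_S$, then for every $\gamma$ with entries in $[0,1]$,

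$$\sum_Sp_Sq_S\ge\operatorname{cap}_\gamma(p)\operatorname{cap}_\gamma(q)\prod_i\gamma_i^{\gamma_i}(1-\gamma_i)^{1-\gamma_i}.\tag{22}$$Decompose each $R_l$ and $T_l$ into nonzero positive rank-one terms. A *ray* $\iota$ consists of a path $l$, one term $R_\iota$ of $R_l$ and one term $T_\iota$ of $T_l$. Put $s_\iota=s_l$, and define $\hat p$ like $p$, with rays in place of paths. This polynomial is multi-affine.

As derivatives in the two floors, $\partial_{y_l}\partial_{z_l}$ is the sum of $\partial_{y_\iota}\partial_{z_\iota}$ over the rays of path $l$. Hence the left side of (20) equals

$$\exp\Big(\sum_ls_l\partial_{y_l}\partial_{z_l}\Big)p\,\Big|_{0}=\sum_Ss^S\hat p_{SS}.$$

Up to sign, $\hat p(y,-z)$ is the determinant of a Hermitian matrix plus a linear combination of positive semidefinite matrices, so it is stable. Therefore $\hat p(y,1/z)\prod_\iota z_\iota$ is stable too. Apply (22) to this polynomial and to $\prod_\iota(s_\iota y_\iota+z_\iota)$, with exponents $(\gamma_\iota,1-\gamma_\iota)$. Using $(1-\gamma)^{1-\gamma}\ge e^{-\gamma}$, we obtain

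$$\sum_Ss^S\hat p_{SS}\ge\prod_\iota\Big(\frac{s_\iota\gamma_\iota}{e}\Big)^{\gamma_\iota}\inf_{y,z>0}\frac{\hat p(y,z)}{y^\gamma z^\gamma}.$$

Take $P,\tilde P$ from (6), and set

$$y_\iota=s_\iota\operatorname{Tr}T_\iota\tilde P,\qquad z_\iota=s_\iota\operatorname{Tr}R_\iota P,\qquad\gamma_\iota=y_\iota z_\iota/s_\iota .$$

At this point $\hat p=\det\mathcal H(X,Y,A)$. The derivatives of $\log\hat p$ in $\log y_\iota$ and in $\log z_\iota$ both equal $\gamma_\iota$, which therefore lies in $[0,1]$. Since $\log\hat p$ is convex in the logarithms of its variables, the infimum is attained here. The right side becomes $\det\mathcal H(X,Y,A)\exp(-\sum_\iota\gamma_\iota)=e^u$, which proves (20).

### B. Removing the Loss

We use a penalized maximum principle, of the kind used for error estimates for Hamilton–Jacobi equations [22]. Put $j_l=s_l\partial_lu=s_l\alpha_l\beta_l$. From (6),

$$\|T_l^{1/2}Y^{-1}T_l^{1/2}\|\le\frac1{s_l\alpha_l},\qquad\|R_l^{1/2}PR_l^{1/2}\|\le\min\Big(\alpha_l,\frac1{s_l\beta_l}\Big).$$

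With $d=8L$, Lemma 1(d) therefore gives

$$|s_l\Delta_lu-j_l|\le d\min(1,1/j_l).\tag{23}$$

Restrict $s$ to a box $[0,S]^L$. Both $\partial_lu$ and $\partial_lf$ lie between $0$ and $\operatorname{Tr}(R_lX_0^{-1})\operatorname{Tr}(T_lY_0^{-1})$, and $u=f$ at $s=0$. The functions maximized below are thus bounded apart from the penalty $\eta|A|^2$, so their maxima exist. The $j_l$ are bounded for the same reason. Take $\eta>0$ so small that $\eta'=\eta S\max_l\operatorname{Tr}R_l\operatorname{Tr}T_l$ satisfies $\eta'\le1$ and $\eta'j_l\le1$ everywhere. Fix $b=4L(d+2)$.

*1) Upper bound.* Maximize

$$f(A,\kappa s)-u(A,s)+b\sqrt{1-\kappa}-\eta|A|^2$$

over $A$, $s$ and $\kappa\in[0,1]$. The square root excludes $\kappa=1$. Suppose that $0<\kappa<1$, and put $f_l=s_l(\partial_lf)(A,\kappa s)$. The conditions for a maximum in $\kappa$, $s_l$ and $A$ give, respectively,

$$\sum_lf_l=\frac b{2\sqrt{1-\kappa}},\qquad j_l\le\kappa f_l,\qquad f_l\le j_l+d\min(1,1/j_l)+\eta' .$$

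The last of these uses $\partial_lf=\Delta_lf$ and (23).

If $j_l\le1$, then $f_l\le d+2$. Otherwise $f_l\le(d+2)j_l$ and $(1-\kappa)f_l\le(d+1)/j_l$. In either case $f_l\le(d+2)/\sqrt{1-\kappa}$, which contradicts the choice of $b$. So the maximum is at $\kappa=0$, where it is at most $b$. Evaluating at $\kappa=1$ and letting $\eta\to0$ gives $f-u\le b$.

*2) Lower bound.* Maximize

$$u(A,\kappa s)-f(A,s)+b\sqrt{1-\kappa}-\eta|A|^2$$

with $\kappa\in[1/2,1]$. Again $\kappa<1$. Suppose that $\kappa>1/2$, and evaluate $j_l$ at $(A,\kappa s)$. Then

$$\sum_lj_l=\frac{\kappa b}{2\sqrt{1-\kappa}},\qquad j_l\ge s_l\partial_lf=s_l\Delta_lf\ge\frac{j_l-d/j_l}{\kappa}-\eta'\quad\text{when }s_l>0 .$$

The second relation gives $(1-\kappa)j_l^2\le d+1$, which contradicts the first. So $\kappa=1/2$, and (18) bounds the maximum by $C+b$. Letting $\eta\to0$ gives $u-f\le C+b$. Since $S$ was arbitrary, the proposition follows. ∎

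## Appendix C: A Gradient Estimate for Subharmonic Functions

**Lemma 5.** *Let $\varphi$ be the convolution of a subharmonic function on $\mathbb C$, of polynomial growth, with $\mathcal{CN}(0,1)$. Suppose that $\varphi\le\varphi(0)+D$ on the disc of radius $2\varrho$, where $\varrho\ge1$. Then $|\nabla\varphi(0)|\le CD/\log(2\varrho)$, with an absolute constant $C$.*

*Proof.* Let $n(r)$ be the mass that the Riesz measure $\Delta\varphi/2\pi$ gives to the disc of radius $r$. Jensen's formula gives $\int_0^{2\varrho}n(r)\,dr/r\le D$. Hence

$$n(r)\le\frac D{\log(2\varrho/r)}\qquad(r\le\varrho).$$

The function $e^{|\zeta|^2}\Delta\varphi(\zeta)$ is a positive mixture of exponentials of real linear functions, so it is convex. Its mean over a centered disc therefore increases with the radius. This gives $n(r)\le er^2n(1)$ for $r\le1$.

On the disc of radius $\varrho$, write $\varphi$ as a harmonic function plus a nonpositive Green potential. The harmonic part is at most $\varphi(0)+D$ everywhere and at least $\varphi(0)$ at the origin. By Harnack's inequality, its gradient at the origin is at most $2D/\varrho$. The gradient of the potential at the origin is at most

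$$\int_0^\varrho\frac{dn(r)}r=\frac{n(\varrho)}\varrho+\int_0^\varrho\frac{n(r)}{r^2}\,dr\le\frac{CD}{\log(2\varrho)},$$

as one sees by splitting the integral at $1$ and $\sqrt\varrho$. ∎
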